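# Counting Knots in the Targeted Highly Adaptive Lasso: A Sharp Threshold between Inconsistency and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Targeted Highly Adaptive Lasso estimates a function, such as a dose-response curve, by adding a LASSO fit over $k$-th order splines to an initial estimator. It has been proposed to tune this step by requiring $c\,n^{1/(2k+3)}$ active knots, the size of a rate-optimal sieve. We ask whether this count delivers the rate. For equally spaced randomized doses and Gaussian residuals, the answer changes abruptly at a constant $c^*$ determined by the error of the initial estimator. Below $c^*$ the estimator is inconsistent. Above $c^*$ it attains the minimax rate, without logarithmic factors. The reason is a law of large numbers for the number of knots along the LASSO path, which we prove for every order $k$ and every function in the $k$-th order variation class. We also show that a count that is too small can fail to improve the rate of a consistent initial estimator.

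## 1 Introduction

Targeted minimum loss estimation corrects an initial fit in the directions that matter for a parameter of interest. Rodriguez, Diaz-Ordaz, Lehmann and van der Laan (2026) extend it to target functions such as the dose-response curve
$$\psi_0(a)=E\,E(Y\mid A=a,W),$$
where $A$ is a dose, $Y$ an outcome and $W$ a vector of covariates. Their Targeted Highly Adaptive Lasso (T-HAL) regresses the residuals of the initial fit on a large basis of $k$-th order splines in $A$, using the LASSO.

A fixed sieve balances bias and variance when its dimension is of order $J=n^{1/(2k+3)}$. Rodriguez et al. therefore propose, in their Section 5.1, to follow the LASSO path until $cJ$ knots are active, or to force the cross-validated number of knots into an interval $[c_1J,c_2J]$. The constants are chosen by simulation. For a fixed sieve such constants cannot affect the rate. We ask whether this remains true when the LASSO chooses the knots.

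It does not. Let $f$ be the error of the initial curve and $\sigma$ the residual standard deviation. There is a constant $\kappa_k\in(0,\infty)$, with $\kappa_0\approx1.328$, such that
$$c^*=\kappa_k\int_0^1\left|\frac{f^{(k+1)}(a)}{\sigma}\right|^{2/(2k+3)}da$$
is a sharp threshold. With constants below $c^*$, both selectors are inconsistent. With constants above $c^*$, both attain the rate $n^{-(k+1)/(2k+3)}$, which is minimax for the variation class (Donoho and Johnstone, 1998).

The explanation is that a heavily penalized fit already has order $J$ knots. It has a constant bias in some regions, and in others it follows $f$ closely and spends knots on noise. As the penalty $\lambda$ decreases, the count approaches $c^*J$. It then stays there over the whole range $J^{-2k-2}\ll\lambda\ll1$, and can exceed this level only at penalties of the optimal order $J^{-2k-2}$ or smaller.

The closest earlier results concern monotone estimators. Meyer and Woodroofe (2000) studied the order $n^{1/3}$ number of steps in isotonic regression. Groeneboom (2011) evaluated the constant and proved a central limit theorem for the corresponding Brownian vertex process. Our $\kappa_0$ is this constant. Mammen and van de Geer (1997) proved the optimal rate for locally adaptive regression splines with a penalty of the right order. They also showed, for $k=0$, that a larger penalty acts locally as a monotonicity constraint, an idea we build on. Ghoshal, Goswami and Chatterjee (2026) give pointwise limits for $k=0$ on flat regions. Knot counts estimate degrees of freedom without bias (Tibshirani and Taylor, 2012; Tibshirani, 2014), and Bellec and Zhang (2021) bound their variance. To our knowledge, the limit of the count was not known for any $k\ge1$, or along the penalized path for $k=0$.

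Section 2 defines the selectors. Section 3 studies the path without noise, and Section 4 defines $\kappa_k$ through a Brownian problem. Sections 5 and 6 combine these into the law of large numbers. Section 7 proves the threshold, and Section 8 discusses its scope.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $s=k+1$, $\gamma=2/(2s+1)$, $J=n^{1/(2s+1)}$ | Smoothness, exponent and sieve size |
| $\partial^s\theta$; $\theta^{(s)}$ | Distributional derivative; density of its absolutely continuous part |
| $V(\theta)$ | Total mass of $\lvert\partial^s\theta\rvert$ on $(0,1)$ |
| $\hat f_\lambda$; $f_\lambda$ | LASSO fit; noiseless fit |
| $K_n(\lambda)$; $\Gamma(\lambda)$ | Number of active knots; its limit after division by $J$ |

## 2 The LASSO targeting step and its count selectors

Let $\phi_u(a)=1\{a\ge u\}(a-u)^k/k!$. The class $D^{(k)}$ consists of the functions $\theta=p+\int\phi_u\,\mu(du)$ on $[0,1]$, where $p$ is a polynomial of degree at most $k$ and $\mu=\partial^s\theta$ is a finite signed measure on $(0,1)$.

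We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $\|h\|_v=\sup|h|+\mathrm{TV}(h)$. For a measure $\nu$, $\|\nu\|_1$ is its total variation and $\nu^-$ its negative part. A *cell* is an open interval of length between 1 and 2. Taylor's formula gives, on any cell,
$$\|h\|_v+\sum_{j<s}\|h^{(j)}\|_\infty\le C(\|h\|+\|\partial^sh\|_1).\tag{1}$$
"With high probability" means with probability tending to one.

Suppose the doses $a_i=i/n$ are allocated independently of i.i.d. covariates, so that the inverse propensity weights are constant. Fix an initial outcome fit $\bar Q^0$, obtained for example from other data, and put $f=\psi_0-E\bar Q^0(\cdot,W)$. The residual $R_i=Y_i-\bar Q^0(a_i,W_i)$ has mean $f(a_i)$. We assume
$$R_i=f(a_i)+\sigma\xi_i,\qquad \xi_i\ \text{i.i.d. }N(0,1),\qquad f\in D^{(k)},\quad\sigma>0.\tag{2}$$
Gaussian residuals arise, for instance, when the covariates and errors are Gaussian and both the true and the initial regression are a function of $a$ plus a linear function of $w$.

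Take deterministic candidate knots in $(0,1)$ such that every point of $[0,1]$ is within $O(1/n)$ of one. Assume that $1,a,\dots,a^k$ and the corresponding $\phi_u$ are linearly independent on the doses. The knots $(j-\frac12)/n$, $s<j\le n$, are an example. The targeting step $\hat f_\lambda$ minimizes
$$\mathcal L_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\{R_i-\theta(a_i)\}^2+\lambda V(\theta)$$
over the span of these functions. Here $V(\theta)$ is the $L_1$-norm of the spline coefficients, and $K_n(\lambda)$ counts the nonzero ones.

This is the step in Section 5 of Rodriguez et al., in penalized form and with a free polynomial part. Their Algorithm 1 first multiplies the basis by an inverse Gram matrix, which gives a different penalty that we do not study. The plug-in T-HAL is $\hat\psi_\lambda=n^{-1}\sum_i\bar Q^0(\cdot,W_i)+\hat f_\lambda$. If $E\|\bar Q^0(\cdot,W)\|^2$ is bounded, then
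$$\|\hat\psi_\lambda-\psi_0\|=\|\hat f_\lambda-f\|+O_P(n^{-1/2}).$$

The path is computed on a deterministic grid $\Lambda_n\subset(0,\infty)$. We assume it has at most polynomially many points and contains $2^j$ for all integers $|j|\le\log_2n$. For $0<c_1\le c_2$, call $\hat\lambda\in\Lambda_n$ a **$(c_1,c_2)$-count selector** if, with high probability, it is one of the following:

- the *first crossing* $\hat\lambda_{c_1}$, the largest penalty with $K_n\ge c_1J$;
- the smallest penalty with $K_n\le c_2J$;
- any penalty with $c_1J\le K_n\le c_2J$.

The choice may depend on the data in any way. This covers both selectors of Rodriguez et al.

## 3 The noiseless path and the set on which it equals $f$

Let $f_\lambda$ minimize $\frac12\|f-\theta\|^2+\lambda V(\theta)$ over $D^{(k)}$, and put $f_0=f$. For $\lambda>0$ define
$$r_\lambda=f-f_\lambda,\qquad \mu_\lambda=\partial^sf_\lambda,\qquad z_\lambda(u)=\langle r_\lambda,\phi_u\rangle/\lambda.$$
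Thus $\lambda z_\lambda^{(s)}=(-1)^sr_\lambda$.

**Lemma 3.1.**

(a) *The fit $f_\lambda$ is characterized by $|z_\lambda|\le1$, $z_\lambda\mu_\lambda=|\mu_\lambda|$, and $\langle r_\lambda,\theta\rangle=\lambda\int z_\lambda\,d\partial^s\theta$ for all $\theta\in D^{(k)}$.*

(b) *We have $\|r_\lambda\|_v\le CV(f)$,*
$$\|r_\lambda\|^2\le\lambda\{V(f)-V(f_\lambda)\},\qquad \|z_\lambda'\|^{2s}\le\{V(f)-V(f_\lambda)\}/\lambda.$$

(c) *Both $f_\lambda\in L^2$ and $V(f_\lambda)$ are continuous in $\lambda\ge0$ and constant for large $\lambda$. For $\lambda>0$, $\|r_\lambda\|$ is nondecreasing, and it is positive if $V(f)>0$.*

**Proof.** The seminorm $V$ is lower semicontinuous on $L^2$. So $f_\lambda$ exists and is characterized by $\langle r_\lambda,\theta\rangle\le\lambda V(\theta)$ for all $\theta$, with equality at $f_\lambda$. Testing polynomials and $\pm\phi_u$ gives (a).

Testing $f$ gives the bound on $\|r_\lambda\|^2$. Hence $V(r_\lambda)\le2V(f)$. Comparison with the polynomial part of $f$ gives $\|r_\lambda\|\le V(f)$, and (1) bounds $\|r_\lambda\|_v$. As $r_\lambda$ is orthogonal to polynomials, the extension of $z_\lambda$ by zero lies in $H^s(\mathbb R)$. The inequality $\|z'\|^s\le\|z\|^{s-1}\|z^{(s)}\|$ completes (b).

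The residual $r_\lambda$ is the projection of $f$ on $\lambda\{r:\langle r,\cdot\rangle\le V\}$. So it is continuous for $\lambda>0$, as is $V(f_\lambda)=\langle r_\lambda,f_\lambda\rangle/\lambda$. Continuity at zero follows from (b) and lower semicontinuity. For large $\lambda$, the polynomial least squares fit satisfies (a). Comparing the criteria at two penalties gives monotonicity. Finally, $r_\lambda=0$ forces $V(f)=0$. ∎

We write $f_\infty$ for the eventual value of $f_\lambda$. The next lemma says that the region where $f_\lambda$ follows $f$ changes continuously. Its proof is a local energy argument of the kind used for higher-order free boundary problems (Bernis, 1986).

**Lemma 3.2.** *Let $\mathcal C_\lambda=\{|z_\lambda|=1\}$ and $\mathcal C_0=(0,1)$. Then $f_\lambda^{(s)}=f^{(s)}1_{\mathcal C_\lambda}$ almost everywhere, and $\lambda\mapsto f_\lambda^{(s)}$ is continuous from $[0,\infty]$ to $L^1$.*

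**Proof.** Let $\lambda>0$. The measure $\mu_\lambda$ vanishes off $\mathcal C_\lambda$. A function of bounded variation has derivative zero almost everywhere on each level set. Applying this $2s$ times shows that, almost everywhere on $\mathcal C_\lambda$, the derivatives of $z_\lambda$ of orders $1,\dots,2s$ vanish. The last of these gives the first claim. By Lebesgue's differentiation theorem and Taylor's formula, at almost every $x\in\mathcal C_\lambda$ we also have
$$r_\lambda(x+y)=o(|y|^s),\qquad z_\lambda(x+y)-z_\lambda(x)=o(|y|^{2s}).\tag{3}$$

Let $\lambda_n\to\lambda\in[0,\infty)$. By dominated convergence, it suffices to prove $1_{\mathcal C_{\lambda_n}}(x)\to1_{\mathcal C_\lambda}(x)$ for almost every $x$ with $\beta=f^{(s)}(x)\ne0$. If $x\notin\mathcal C_\lambda$, this follows from $z_{\lambda_n}\to z_\lambda$. So let $x\in\mathcal C_\lambda$, and assume $\beta>0$ by symmetry. Discarding a null set, we may assume
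$$\delta(\rho):=\rho^{-1}|\partial^sf-\beta\,dy|(x-\rho,x+\rho)\to0\quad(\rho\to0).$$
If $\lambda>0$ we may also assume (3) and $z_\lambda(x)=1$.

For any penalty $\lambda'>0$ put $w=\lambda'(1-z_{\lambda'})\ge0$. Lemma 3.1(a) gives $w\mu_{\lambda'}\le0$. Thus, for smooth compactly supported $\chi\ge0$,
$$\int\chi w\,d\partial^sf\le\int\chi w\,d\partial^sr_{\lambda'}=-\int(\chi w)^{(s)}w^{(s)}.\tag{4}$$
On $(-1,1)$ define
$$w_\rho(y)=\rho^{-2s}w(x+\rho y),\quad N(\rho)=\int_{-1}^1\{\beta w_\rho+(w_\rho^{(s)})^2\},\quad H=\max_{j<s}\|w_\rho^{(j)}\|_\infty.$$
Rescale (4) and use a fixed cutoff equal to one on $[-\frac12,\frac12]$. Leibniz's rule gives
$$N(\rho/2)\le C_1H\{N(\rho)^{1/2}+\delta(\rho)\}.$$
The embedding of $H^s(-1,1)$ in $C^{s-1}[-1,1]$ is compact. So $H\le\eta N(\rho)^{1/2}+C_{\eta,\beta}N(\rho)$ for every $\eta>0$.

Take $\eta=1/(4C_1)$, then $\epsilon>0$ with $C_{\eta,\beta}\sqrt\epsilon\le\eta$, then $\rho_0$ with $\delta\le\sqrt\epsilon$ on $(0,\rho_0]$. These choices do not depend on $\lambda'$. For $\rho\le\rho_0$, the bound $N(\rho)\le\epsilon$ now implies $N(\rho/2)\le\epsilon$. By iteration it implies $w(x)=0$.

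At the limiting penalty, $N(\rho)\to0$ as $\rho\to0$. This follows from (3) if $\lambda>0$, and we set $w=0$ if $\lambda=0$. Fix $\rho\le\rho_0$ at which $N(\rho)<\epsilon$. The function $w(u)=\lambda'-\langle r_{\lambda'},\phi_u\rangle$ depends continuously on $\lambda'\ge0$ in $H^s$. So the same inequality holds at $\lambda_n$ for large $n$, and $x\in\mathcal C_{\lambda_n}$. ∎

## 4 A Brownian problem that defines the constant $\kappa_k$

Let $B$ be two-sided Brownian motion. For $h$ of bounded variation on a bounded interval, put
$$F(h)=\sigma\int h\,dB-\tfrac12\|h\|^2,$$
where the integral is a pathwise Stieltjes integral.

**Lemma 4.1.** *Partition an interval into cells $U$, and let $\eta>0$. There are independent variables $X_U(\eta)\ge0$, with each moment bounded uniformly in $U$, such that for all $h$,*
$$\sigma\int h\,dB\le\eta\|h\|^2+\eta\|\partial^sh\|_1+\sum_{U:\,h|_U\not\equiv0}X_U(\eta).\tag{5}$$

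**Proof.** Let $H$ be the $\frac13$-Hölder constant of $B$ on $U$. It has moments of all orders. Linear interpolation on $O(1+H^3/\epsilon^3)$ equal pieces gives $\tilde B$ with $|B-\tilde B|\le\epsilon$ and $\|\tilde B'\|\le C_\epsilon(1+H^3)$. Integration by parts yields $\int_Uh\,dB\le\|h\|\,\|\tilde B'\|+\epsilon\,\mathrm{TV}(h)$, with norms taken on $U$. Use (1) with $\epsilon$ small, and take $X_U=C_\eta(1+H^6)$. ∎

Let $t\in(0,\infty]$, and let $\nu\ge0$ be a finite measure on a compact interval $I$. Define
$$Z(I,\nu)=\sup_h\{F(h)-2t\|(\nu+\partial^sh)^-\|_1\}.$$
The supremum is over functions on $\mathbb R$ that vanish off $I$ and for which $\partial^sh$ is a finite measure. For $t=\infty$ the penalty is the constraint $\partial^sh\ge-\nu$. Following the subadditive method of stochastic homogenization (Dal Maso and Modica, 1986), set
$$e(\sigma,t,\beta)=\sup_{L>0}\frac{E\,Z([0,L],\beta\,dy)}L,\qquad \kappa_k=(2-\gamma)\,e(1,\infty,1).$$
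We write $e(\beta)$ when $\sigma$ and $t$ are fixed.

**Lemma 4.2.**

(a) *The function $e$ is finite and nonincreasing in $t$. In $\beta\ge0$ it is concave, nondecreasing, continuous and $o(\beta)$ at infinity. The supremum over $L$ is also the limit as $L\to\infty$, locally uniformly in $\beta$.*

(b) *We have $\kappa_k>0$, and $e(\sigma,t,0)\to\infty$ as $t\to0$. For $x>0$,*
$$e(x\sigma,t,\beta)=x^{2-\gamma}e(\sigma,x^{\gamma-2}t,\beta),\qquad e(\sigma,\infty,\beta)=\frac{\kappa_k\sigma^2}{2-\gamma}\Big(\frac\beta\sigma\Big)^\gamma.\tag{6}$$

(c) *For every $\nu$, $E\,Z(I,\nu)\le|I|\,e(\nu(I)/|I|)$.*

**Proof.** Since $\int d\partial^sh=0$, we have $\|\partial^sh\|_1\le2\nu(I)+2\|(\nu+\partial^sh)^-\|_1$. So (5) gives $e(\beta)\le2\eta\beta+C_\eta$ for all small $\eta$. Adding test functions on adjacent intervals shows that $Z$ is superadditive, and Fekete's lemma gives the limit. The objective is jointly concave in $(h,\nu)$, nondecreasing in $\nu$ and nonincreasing in $t$, and $e$ inherits these properties.

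Substituting $h(y)=\rho\tilde h(y/\ell)$ gives
$$e(\sigma,t,\beta)=\rho^2e\Big(\frac\sigma{\rho\sqrt\ell},\frac t{\rho\ell^s},\frac{\beta\ell^s}\rho\Big).$$
This implies (6), and also $e(\sigma,t,0)=t^{-2/(2s-1)}e(\sigma,1,0)$. Multiples of one smooth bump show that $e(1,\infty,1)$ and $e(\sigma,1,0)$ are positive. For finite $t$, $e$ is $2t$-Lipschitz in $\beta$. For $t=\infty$, continuity follows from (6). Monotone functions with a continuous limit converge locally uniformly. This proves (a) and (b).

For (c), let $I=[0,L]$ and $\beta=\nu(I)/L$. A supremum of continuous functions of the Brownian path equals a countable supremum. So it suffices to bound the expected maximum $Z'$ over a finite family of test functions.

For $x\in[0,L]$, translate the problem by $x,x+L,\dots,x+(p-1)L$. Let $\nu_x$ be the sum of the $p$ measures, and $h_x$ the sum of measurably chosen maximizers. The average of $\nu_x$ over $x$ is at most $\beta\,dy$ on $[0,(p+1)L]$. Test the average of $h_x$ and use joint concavity. This gives $p\,EZ'\le(p+1)L\,e(\beta)$. Let $p\to\infty$. ∎

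**Remark (the value of $\kappa_0$).** Let $k=0$, $t=\infty$ and $\sigma=\beta=1$. The constraint says that $y+h(y)$ is a nondecreasing map of $[0,L]$ into itself. If $\vartheta$ is its generalized inverse, Fubini's theorem gives
$$F(h)=\int_0^L\{B(x)-B(\vartheta(x))-\tfrac12(\vartheta(x)-x)^2\}\,dx.$$
The pointwise maximizer is nondecreasing in $x$, so it is admissible. Letting $L\to\infty$,
$$\kappa_0=\tfrac43E\max_y\{B(y)-y^2/2\}\approx1.32826.$$
The numerical value is from Groeneboom (2011, Remarks 2.5 and 2.6).

## 5 How much the LASSO criterion gains by fitting noise

Define the gain
$$G(\theta)=n\{\mathcal L_\lambda(f_\lambda)-\mathcal L_\lambda(\theta)\},\qquad \mathcal E_n=G(\hat f_\lambda).$$
The derivative of $E\mathcal E_n$ in $\sigma$ will give the expected number of knots. In this section $f$ and $\lambda$ may depend on $n$. We assume $V(f)\le M$ and $t_n:=\lambda J^{2s}\ge\tau$, for constants $M,\tau>0$.

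### 5.1 Reduction to Brownian motion

Realize the noise as $\xi_i=J^s\{B(Ja_i)-B(Ja_{i-1})\}$, with $a_0=0$. Rescale to $(0,J)$ by
$$h(y)=J^s(\theta-f_\lambda)(y/J),\qquad \zeta(y)=z_\lambda(y/J),\qquad m(J\,\cdot)=J\mu_\lambda(\cdot).$$
Put $\operatorname{Br}(\nu)=\|\nu\|_1-\int\zeta\,d\nu$. This is the mass of the nonnegative measure $|\nu|-\zeta\nu$. It is subadditive and at most $2\|\nu\|_1$. It vanishes on $\chi m$ for every bounded $\chi\ge0$. Define
$$\mathcal G(h)=F(h)-t_n\operatorname{Br}(m+\partial^sh),\qquad S(h)=\|h\|^2+\|\partial^sh\|_1+t_n\operatorname{Br}(m+\partial^sh).$$

**Lemma 5.1.** *There is a constant $C_0$ such that, with high probability,*
$$\sup_{\lambda\ge\tau J^{-2s}}\|\hat f_\lambda-f_\lambda\|^2\le C_0J^{-2s}.\tag{7}$$
*Moreover, $E\mathcal E_n$, $E\sup\mathcal G$ and $E\sup_{S\le C_0J}\mathcal G$ differ by $O(\log n)$.*

**Proof.** Write $\Delta=\theta-f_\lambda$. Expanding the squares,
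$$G(\theta)=\sum_i\{\sigma\xi_i\Delta(a_i)+r_\lambda(a_i)\Delta(a_i)-\tfrac12\Delta(a_i)^2\}-n\lambda\{V(\theta)-V(f_\lambda)\}.$$
By Lemma 3.1(a), replacing the sums by integrals gives exactly $\mathcal G(h)$. Let $\Omega$ be $J^s$ times the largest oscillation of $B$ on an interval $[Ja_{i-1},Ja_i]$. Integration by parts and (1) give
$$|G(\theta)-\mathcal G(h)|\le C(1+\Omega)(1+\|\Delta\|_v^2),\qquad \|\Delta\|_v\le C\{1+S(h)/J\}.\tag{8}$$

By Lemma 3.1(b), $\int\zeta\,d\partial^sh=n\langle r_\lambda,\Delta\rangle/t_n\le(JM/t_n)^{1/2}\|h\|$. Therefore
$$\|\partial^sh\|_1\le\operatorname{Br}(m+\partial^sh)+2JM+(JM/\tau)^{1/2}\|h\|.$$
Combining this with (5), for small constants $\eta_0,c_0>0$,
$$\mathcal G(h)\le CJ-c_0S(h)+\textstyle\sum_UX_U(\eta_0).\tag{9}$$
Let $\mathcal A$ be the event that $\sum_UX_U(\eta_0)\le CJ$ and $\Omega\le\log n$. It does not depend on $\lambda$. For large $C$, moment bounds for independent sums and Gaussian tails give $\Pr(\mathcal A^c)=O(n^{-p})$ for every $p$.

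Let $\theta^\sharp$ be obtained by moving the mass of $\partial^s\theta$ to the nearest candidate knots. Then $V(\theta^\sharp)\le V(\theta)$ and $\sum_i|\theta^\sharp-\theta|(a_i)\le CV(\theta)$. When $S(h)=O(J)$, it follows that
$$G(\theta^\sharp)\ge G(\theta)-C(1+\Omega).\tag{10}$$

Work on $\mathcal A$, with $C_0$ large and then $n$ large. By (10), $G(f_\lambda^\sharp)\ge-C\log n$. Since $\|f_\lambda^\sharp-f_\lambda\|_v\le C$, (8) and (9) show that $S<C_0J$ at this spline. They also show that $G\le-J$ wherever $S=C_0J$. As $G$ is concave, its maximizer over the splines has $S\le C_0J$. This proves (7).

On $\mathcal A$, (9) and $\mathcal G(0)=0$ show that the two suprema agree. By (8) and (10) they are within $O(\log n)$ of $\mathcal E_n$. The contribution of $\mathcal A^c$ is negligible by (9) and the bounds $-C(1+\Omega)\le\mathcal E_n\le C(n+\sum_i\xi_i^2)$. ∎

### 5.2 Upper and lower bounds for the expected gain

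**Lemma 5.2.** *Suppose $t_n\to t\in(0,\infty]$ and $\|z_\lambda'\|=o(J)$.*

**(i) Upper bound.** *For each fixed finite partition of $[0,1]$ into intervals $P$,*
$$E\mathcal E_n/J\le\sum_P|P|\,e\big(|\mu_\lambda|(P)/|P|\big)+o(1).$$

**(ii) Lower bound.** *Let $b_n=f_\lambda^{(s)}$, extended by zero. If $b_n(\cdot+y/J)-b_n\to0$ in measure for every $y$, then*
$$E\mathcal E_n/J\ge\int_0^1e(|b_n|)-o(1).$$

By Lemma 3.1, $(\|z_\lambda'\|/J)^{2s}\le\{V(f)-V(f_\lambda)\}/t_n$. So the condition on $z_\lambda'$ holds if $t=\infty$, and also if $f$ is fixed.

**Proof of (i).** Fix $\eta>0$. We choose a small $\alpha$, then a large integer $L$, and then let $n\to\infty$. Consider any $h$ with $S(h)\le C_0J$.

*Cutting into blocks.* Call $I=(jL,(j+1)L)$ a block if it lies in some $JP$ and $\zeta$ oscillates by at most $1/L$ on it. Since $\int|\zeta'|\le\|z_\lambda'\|=o(J)$, the blocks cover all but $o(J)$ of $(0,J)$. On a block, $m$ has one sign. We write the argument for $m\ge0$. In the other case, change the signs of $m,\zeta,h$ and $B$.

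Let $\chi_I$ be a rescaled copy on $I$ of a smooth function $0\le\chi_0\le1$ that is compactly supported in $(0,1)$ and equals one on $[\alpha,1-\alpha]$. Put $g_I=\chi_Ih$ and write $\partial^sg_I=\chi_I\partial^sh+c_I$. Leibniz's rule and (1), summed over unit intervals, give $\sum_I\|c_I\|_1\le C_\alpha J/L$.

Let $v_I=(m|_I+\partial^sg_I)^-$. Since $\int d\partial^sg_I=0$,
$$2\|v_I\|_1=\operatorname{Br}(m|_I+\partial^sg_I)+\int\zeta\,d\partial^sg_I,$$
and the last term is at most $\|\partial^sg_I\|_1/L$. Also,
$$m|_I+\partial^sg_I=\chi_I(m+\partial^sh)+(1-\chi_I)m|_I+c_I.$$
The properties of $\operatorname{Br}$ now give, after enlarging $C_\alpha$,
$$2\sum_I\|v_I\|_1\le\operatorname{Br}(m+\partial^sh)+C_\alpha J/L.\tag{11}$$
If $t<\infty$, keep every block. If $t=\infty$, keep those with $\|v_I\|_1\le v_0:=C_\alpha/\alpha$. In that case $\operatorname{Br}(m+\partial^sh)\le C_0J/t_n=o(J)$, so at most $\alpha J/L$ blocks are dropped.

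*The part cut away.* Let $\chi$ be the sum of the kept cutoffs. Then
$$F(h)\le\sum_{\rm kept}F(g_I)+\sigma\int(1-\chi)h\,dB.$$
For large $L$ and $n$, the function $g=(1-\chi)h$ is nonzero on at most $C\alpha J$ cells and has $\|g\|^2+\|\partial^sg\|_1\le2C_0J$. By (5), the last term is at most
$$\Xi=2C_0\eta J+\Big\{C\alpha J\sum_UX_U(\eta)^2\Big\}^{1/2}.$$
This does not depend on $h$. Choose $\alpha$ so that $E\Xi\le(2C_0+1)\eta J$.

*Finite $t$.* By (11),
$$\mathcal G(h)\le\sum_IZ(\bar I,m|_I)+\Xi+tC_\alpha J/L+o(J).$$
Take expectations and apply Lemma 4.2(c). Concavity of $e$, applied within each $JP$, gives the claim.

*Infinite $t$.* We must remove the violation $v_I$ of the constraint. Take a smooth kernel $\varphi$ with integral one and vanishing moments of orders $1,\dots,k$. Dilate it until $\|\varphi\|_\infty\le\eta/v_0$, and let $[-\ell,\ell]$ contain its support. The equation $\partial^s\omega=\delta_0-\varphi$ has a solution of bounded variation supported in $[-\ell,\ell]$.

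The function $g_I+\omega*v_I$ vanishes off the closed $\ell$-neighbourhood $I^+$ of $I$. For a kept block,
$$\partial^s(g_I+\omega*v_I)=\partial^sg_I+v_I-\varphi*v_I\ge-m|_I-\eta\,dy.$$
The norms $\|\omega*v_I\|$ and $\|\omega*v_I\|_v$ are bounded independently of $L$. Hence, with $C'$ independent of $L$,
$$F(g_I)\le Z(I^+,m|_I+\eta\,dy)+C'\{1+\|g_I\|+\operatorname{osc}_{I^+}B\}.$$
The right side is nonnegative, so we may sum it over all blocks. Both $\sum_I\|g_I\|$ and $\sum_IE\operatorname{osc}_{I^+}B$ are $O(J/\sqrt L)$. Lemma 4.2(c) gives
$$E\,Z(I^+,m|_I+\eta\,dy)\le(L+2\ell)\,e(m(I)/L+\eta).$$
Use $\mathcal G\le F$ and concavity as before. Then let $n\to\infty$, $L\to\infty$ and $\eta\to0$. ∎

**Proof of (ii).** Fix $\eta>0$ and $\beta_0<\infty$. Choose $L$ such that
$$E\,Z([1,L-1],\beta\,dy)\ge L\{e(\beta)-\eta\}\qquad(0\le\beta\le\beta_0).$$
Divide $(0,J)$ into intervals of length $L$, ignoring the remainder, and let $I(x)$ contain $Jx$. Let $LY_n(x)\ge0$ be the expected supremum of $\mathcal G$ over functions that vanish off $I(x)$ and have a bounded $s$-th derivative. Set $Y_n=0$ on the remainder. The functional $\mathcal G$ is additive over these intervals, so $E\sup\mathcal G\ge J\int Y_n$.

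Every subsequence has a further subsequence along which, for almost every $x$,

- $b_n(x+\cdot/J)-b_n(x)\to0$ in measure on $[-L,L]$, and
- $\operatorname{osc}_{I(x)}\zeta\to0$.

Fix such an $x$, and any subsequence with $b_n(x)\to\beta\in[-\beta_0,\beta_0]$. We claim that
$$\liminf Y_n(x)\ge e(|\beta|)-\eta.\tag{12}$$
Assume $\beta\ge0$ by symmetry. Translate $I(x)$ to $[0,L]$ and use a single Brownian motion for all $n$. The density $\tilde b_n$ of $m$ tends to $\beta$ in measure there. Let $h$ be smooth and compactly supported in $(0,L)$.

If $t<\infty$, bounded convergence gives
$$\operatorname{Br}(m+\partial^sh)=\int\{|\tilde b_n+h^{(s)}|-|\tilde b_n|-\zeta h^{(s)}\}\to2\int(\beta+h^{(s)})^-.$$

If $t=\infty$, the case $\beta=0$ is trivial. Otherwise suppose $h^{(s)}\ge-\beta+2\delta$, with $0<\delta<\beta$. Let $H_n=\{\tilde b_n\ge\beta-\delta\}\cap[0,L]$, and let $p_n$ be the $L^2(H_n)$ projection of $h^{(s)}$ on polynomials of degree at most $k$. Then $p_n\to0$ uniformly. The equation
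$$h_n^{(s)}=1_{H_n}(h^{(s)}-p_n)$$
has a solution vanishing off $[0,L]$, and $\|h_n-h\|_v\to0$. Almost everywhere on $H_n$ we have $\zeta=1$ and, for large $n$, $\tilde b_n+h_n^{(s)}\ge0$. So $\operatorname{Br}(m+\partial^sh_n)=0$ and $\mathcal G(h_n)\to F(h)$.

Any test function for $Z([1,L-1],\beta\,dy)$ can be mollified and multiplied by $1-\epsilon$ to give an $h$ of the required kind, with arbitrarily small loss in the objective. Fatou's lemma therefore proves (12).

It follows that $(e(|b_n|)-\eta-Y_n)^+1\{|b_n|\le\beta_0\}$ tends to zero in measure, and hence in $L^1$. The remaining part of $\int e(|b_n|)$ is at most $M\sup_{\beta>\beta_0}e(\beta)/\beta$. Let $\beta_0\to\infty$ and $\eta\to0$. ∎

**Lemma 5.3.** *Let $f$ be fixed, $\lambda_n\to\lambda\in[0,\infty]$ and $t_n\to t\in(0,\infty]$. For every $\sigma>0$,*
$$E\mathcal E_n/J\to\int_0^1e(\sigma,t,|f_\lambda^{(s)}|).$$

**Proof.** Lemma 3.2 gives $b_n\to f_\lambda^{(s)}$ in $L^1$, so Lemma 5.2(ii) gives the lower bound.

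For the upper bound, take a partition whose division points are not atoms of $\partial^sf_\lambda$. Variation is lower semicontinuous on each open interval, and $V(f_{\lambda_n})\to V(f_\lambda)$. Hence $|\mu_{\lambda_n}|(P)\to|\partial^sf_\lambda|(P)$ for each $P$. Apply Lemma 5.2(i) and let the mesh tend to zero. The step functions $|\partial^sf_\lambda|(P)/|P|$ are bounded in $L^1$ and converge almost everywhere to $|f_\lambda^{(s)}|$. Since $e(\beta)=o(\beta)$, Vitali's theorem completes the proof. ∎

## 6 Law of large numbers for the number of active knots

Put $d_n(\lambda)=K_n(\lambda)+s$. The vector $\hat y$ of fitted values is a 1-Lipschitz function of the data. Almost everywhere, its Jacobian is the orthogonal projection $\Pi$ on the span of the polynomials and active splines (Tibshirani and Taylor, 2012). The rank of $\Pi$ is $d_n$, so Stein's identity gives $E\,\xi^\top\hat y=\sigma Ed_n$.

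The gain $\mathcal E_n$ is a maximum of affine functions of $\sigma$. Its slope at the maximizer is $\sum_i\xi_i(\hat f_\lambda-f_\lambda)(a_i)$. Therefore, with $d_n$ evaluated at noise level $\sigma$,
$$E\mathcal E_n(x\sigma)-E\mathcal E_n(\sigma)\ge(x-1)\sigma^2Ed_n\qquad(x>0).\tag{13}$$

The next lemma extends the variance argument of Bellec and Zhang (2021) to higher moments.

**Lemma 6.1.** *Uniformly in $f$, $\max_{\lambda\in\Lambda_n}|d_n-Ed_n|/(J+Ed_n)\to0$ in probability.*

**Proof.** We use two dimension-free Gaussian inequalities for $p\ge2$. For a centred Lipschitz vector field $u(\xi)$, Meyer's inequality (Nualart, 2006, Proposition 1.5.8) states
$$\|\xi^\top u-\operatorname{div}u\|_{L^p}\le C_p\big\|\,\|\nabla u\|_{\rm HS}\big\|_{L^p}.$$
For a locally Lipschitz function $\Phi$, we have $\|\Phi-E\Phi\|_{L^p}\le C_p\|\nabla\Phi\|_{L^p}$ (Pisier, 1986).

Take $u=(\hat y-E\hat y)/\sigma$ and $\Phi=\xi^\top u$. Then $\nabla u=\Pi$, $E\Phi=Ed_n$ and $\nabla\Phi=u+\Pi\xi$. The Poincaré inequality gives $E|u|^2\le Ed_n$. As $|u|$ is 1-Lipschitz, $\|u\|_{L^p}\le(Ed_n)^{1/2}+C_p$.

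There are at most $n^j$ active sets of size $j$. A chi-squared tail bound and a union bound give $|\Pi\xi|^2\le C_pd_n\log n$, except with probability $n^{-2p}$. On the exceptional event use $|\Pi\xi|\le|\xi|$. Altogether,
$$\|d_n-Ed_n\|_{L^p}\le C_p(\|d_n\|_{L^p}\log n)^{1/2}.$$
Solving this inequality gives $\|d_n-Ed_n\|_{L^p}\le C_p\{(Ed_n\log n)^{1/2}+\log n\}$. Each ratio in the statement thus has $L^p$ norm $O((\log n/J)^{1/2})$. Take $p$ large and use a union bound over $\Lambda_n$. ∎

Define
$$\Gamma(\lambda)=\kappa_k\int_0^1|f_\lambda^{(s)}/\sigma|^\gamma.$$
By Lemma 3.2, $\Gamma$ is continuous on $[0,\infty]$ and $\Gamma(\lambda)\le\Gamma(0)=c^*$.

**Theorem 6.2.** *Assume (2), with any fixed $k\ge0$ and $f\in D^{(k)}$. For every $\epsilon>0$ there are constants $0<\tau<T<\infty$ such that, with high probability, the following hold simultaneously over $\lambda\in\Lambda_n$.*

**(i) Large penalties.** *If $\lambda\ge TJ^{-2s}$, then $|K_n(\lambda)/J-\Gamma(\lambda)|\le\epsilon$.*

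**(ii) Penalties of at most the optimal order.** *If $\lambda\le TJ^{-2s}$, then $K_n(\lambda)/J\ge c^*-\epsilon$.*

**(iii) Small penalties.** *If $\lambda\le\tau J^{-2s}$, then $K_n(\lambda)/J\ge1/\epsilon$.*

**Proof.** By Lemma 6.1 it suffices to treat $Ed_n/J$. Arguing along subsequences, let $\lambda_n\to\lambda\in[0,\infty]$ and $t_n\to t\in[0,\infty]$. We show that $Ed_n/J$ tends to $\Gamma(\lambda)$ if $t=\infty$, has lower limit at least $c^*$ if $0<t<\infty$, and diverges if $t=0$.

*Case $t=\infty$.* Lemma 5.3 and (6) give $E\mathcal E_n(x\sigma)/J\to x^{2-\gamma}\sigma^2\Gamma(\lambda)/(2-\gamma)$. Insert this in (13) and let $x\to1$ from both sides.

*Case $0<t<\infty$.* Here $\lambda=0$. For $x<1$, (6) and monotonicity in $t$ give $e(x\sigma,t,\beta)\le x^{2-\gamma}e(\sigma,t,\beta)$. By (13) and Lemma 5.3,
$$\liminf\frac{\sigma^2Ed_n}J\ge\frac{1-x^{2-\gamma}}{1-x}\int e(\sigma,t,|f^{(s)}|)\ge\frac{1-x^{2-\gamma}}{1-x}\cdot\frac{\sigma^2c^*}{2-\gamma}.$$
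Let $x\uparrow1$.

*Case $t=0$.* Here we allow $f$ to vary, subject to $V(f)\le M$. Put $\Phi(\lambda)=\frac12\sigma^2|\xi|^2-n\mathcal L_\lambda(\hat f_\lambda)$. This is nonincreasing in $\lambda$ and at most $\sigma\sum_i\xi_i(\hat f_\lambda-f)(a_i)$. So for fixed $t'>0$ and large $n$,
$$\sigma^2Ed_n(\lambda_n)\ge E\Phi(t'J^{-2s}).$$
At the penalty $\lambda=t'J^{-2s}$, the inequality $\frac12\|r_\lambda\|^2+\lambda V(f_\lambda)\le\lambda M$ gives $E\Phi\ge E\mathcal E_n-t'MJ-C$.

For compactly supported $h$, $\operatorname{Br}(m+\partial^sh)\le4\|(\partial^sh)^-\|_1$. Thus $\sup\mathcal G$ is at least $Z([1,J-1],0)$ with parameter $2t'$. By Lemma 5.1,
$$\liminf\sigma^2Ed_n(\lambda_n)/J\ge e(\sigma,2t',0)-t'M.$$
The right side diverges as $t'\to0$. ∎

## 7 Sharp threshold for count selectors

### 7.1 A fixed initial fit

With a misspecified initial fit and a known treatment mechanism, the targeting step is meant to restore consistency.

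**Theorem 7.1.** *Assume (2) with $f$ fixed, and let $\hat\lambda$ be any $(c_1,c_2)$-count selector.*

**(i) Inconsistency below the threshold.** *If $c_2<c^*$, there is $\delta>0$ such that, with high probability, $\|\hat f_{\hat\lambda}-f\|\ge\delta$ and every active knot lies in $[\delta,1-\delta]$.*

**(ii) The optimal rate above the threshold.** *If $c_1>c^*$, there is $C<\infty$ such that, with high probability,*
$$C^{-1}\le\hat\lambda J^{2s}\le C,\qquad\|\hat f_{\hat\lambda}-f\|\le Cn^{-(k+1)/(2k+3)}.$$

**Proof.** (i) By continuity of $\Gamma$ and Theorem 6.2(i) and (ii), there is a fixed power of two $\lambda_0$ such that, with high probability, $K_n(\lambda)>c_2J$ at all grid points $\lambda\le\lambda_0$. Each branch of the selector then has $\hat\lambda\ge\lambda_0$. By (7) and Lemma 3.1(c),
$$\|\hat f_{\hat\lambda}-f\|\ge\|r_{\lambda_0}\|-CJ^{-s}.$$
Since $c^*>0$, we have $V(f)>0$, and so $\|r_{\lambda_0}\|>0$.

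At an active knot $u$, the optimality conditions give
$$\Big|\frac1n\sum_i\{R_i-\hat f_{\hat\lambda}(a_i)\}\phi_u(a_i)\Big|=\hat\lambda.$$
The residuals have bounded mean square with high probability. They are orthogonal to polynomials, so $\phi_u$ may be replaced by $\phi_u-(a-u)^k/k!$. Cauchy–Schwarz now gives $\lambda_0^2\le C\{\min(u,1-u)+1/n\}$.

(ii) By Theorem 6.2, with high probability $K_n<c_1J$ for $\lambda\ge TJ^{-2s}$ and $K_n>c_2J$ for $\lambda\le\tau J^{-2s}$. The grid contains the powers of two, so each branch has $\tau/2\le\hat\lambda J^{2s}\le2T$. Combine (7) with $\|r_\lambda\|^2\le\lambda V(f)$. ∎

**Remark (refitting and projection).** In case (i), every member of the selected working model is a polynomial on $[0,\delta)$. So a relaxed LASSO refit is also inconsistent unless $f$ is a polynomial near zero. A final projection on that working model is inconsistent unless $\psi_0$ is a polynomial near zero.

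**Remark (an explicit example).** Let $k=0$ and $f(a)=\beta a$ with $\beta>0$, so that $c^*=\kappa_0(\beta/\sigma)^{2/3}$. For $\ell=(2\lambda/\beta)^{1/2}\le\frac12$, Lemma 3.1(a) shows that $f_\lambda$ is $f$ clipped to $[\beta\ell,\beta(1-\ell)]$. Hence $\Gamma(\lambda)=c^*(1-2\ell)$ and $\|r_\lambda\|^2=2\beta^2\ell^3/3$. If $K_n(\hat\lambda)/J\to c\in(0,c^*)$ in probability, Theorem 6.2 and (7) give
$$\|\hat f_{\hat\lambda}-f\|^2\to_P\frac{\beta^2}{12}\Big(1-\frac c{c^*}\Big)^3.$$

### 7.2 Initial fits that change with the sample size

By Jensen's inequality, the largest value of $c^*$ over $V(f)\le M$ is $c_M=\kappa_k(M/\sigma)^\gamma$.

**Theorem 7.2.** *Fix $M>0$.*

**(i) No improvement of a consistent initial fit.** *Let $0<c<c_M$, $\delta_n\to0$ and $\delta_nJ^s\to\infty$. There are smooth $f_n$ with $V(f_n)\le M$ and $\|f_n\|_\infty\le\delta_n$, and a constant $c'>0$, such that the first crossing satisfies $\|\hat f_{\hat\lambda_c}-f_n\|\ge c'\delta_n$ with high probability.*

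**(ii) A constant that suffices for the whole class.** *If $c_1>2c_M$, every $(c_1,c_2)$-count selector satisfies $\|\hat f_{\hat\lambda}-f_n\|=O_P(J^{-s})$ along every sequence with $V(f_n)\le M$.*

For example, with $k=1$, an initial error of order $n^{-1/3}$ can survive a targeting step tuned for the rate $n^{-2/5}$.

**Proof.** (i) Take a smooth bump $\varrho\ge0$, compactly supported in $(0,1)$, with $0<\int\varrho<M$. We can make $\int\varrho^\gamma$ arbitrarily close to $M^\gamma$. Let $\epsilon_j=\pm1$, $0\le j<2^s$, be the coefficients of $\prod_{i=0}^{k}(1-x^{2^i})$. The function
$$\theta^{(s)}(a)=\sum_j\epsilon_j\varrho(2^sa-j)$$
is an $s$-fold finite difference. So it is the $s$-th derivative of a smooth $\theta$ compactly supported in $(0,1)$.

Choose a smooth $z$, compactly supported in $(0,1)$, with $|z|\le1$ and $z\theta^{(s)}=|\theta^{(s)}|$. For a small power of two $\lambda_0$, the function $g=\theta+(-1)^s\lambda_0z^{(s)}$ has $V(g)\le M$. Extend $\theta$, $z$ and $g$ periodically.

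Let $q$ be the smallest power of two with $q^{-s}\|g\|_\infty\le\delta_n$. Then $q\to\infty$ and $q=o(J)$. Put
$$f_n=q^{-s}g(q\,\cdot),\qquad\lambda_n=\lambda_0q^{-2s}.$$
For large $n$, $V(f_n)\le M$ and $\lambda_n\in\Lambda_n$, and $t_n\to\infty$. By Lemma 3.1(a), with $z_{\lambda_n}=z(q\,\cdot)$, the noiseless fit is $q^{-s}\theta(q\,\cdot)$.

Fix $x<1$. Apply Lemma 5.2(ii) at noise level $\sigma$, and Lemma 5.2(i) with the trivial partition at level $x\sigma$. By (13),
$$\liminf\frac{Ed_n(\lambda_n)}J\ge\frac{\kappa_k\sigma^{-\gamma}}{2-\gamma}\cdot\frac{\int\varrho^\gamma-x^{2-\gamma}M^\gamma}{1-x}.$$
This exceeds $c$ if we choose first $x$ close to one and then $\int\varrho^\gamma$ close to $M^\gamma$. By Lemma 6.1, $\hat\lambda_c\ge\lambda_n$ with high probability. Lemma 3.1(c) and (7) then give
$$\|\hat f_{\hat\lambda_c}-f_n\|\ge\lambda_0q^{-s}\|z^{(s)}\|-CJ^{-s}\ge c'\delta_n.$$

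(ii) Let $t_n\to\infty$. Use (13) with $x=2$, Lemma 5.2(i), and $E\mathcal E_n\ge-C\log n$. They give
$$\limsup Ed_n/J\le\frac{2^{2-\gamma}}{2-\gamma}\,c_M\le2c_M.$$
If $t_n\to0$, then $Ed_n/J\to\infty$ by the last case in the proof of Theorem 6.2. With Lemma 6.1, these are the two facts used to prove Theorem 7.1(ii), and that proof applies. ∎

## 8 Discussion

The number of knots chosen by the LASSO does not measure resolution as the dimension of a fixed sieve does. This has three consequences for T-HAL.

- A working model of the optimal order of size can leave whole intervals without knots. The theorems of Rodriguez et al. assume that the selected model approximates well, and a count of order $J$ does not ensure this.
- The upper cap in the truncated cross-validation rule can destroy consistency. If $c_2<c^*$, the estimator fails whatever cross-validation selects.
- Constants calibrated on one problem need not transfer to another. Multiplying the ratio $f/\sigma$ by $x$ multiplies the threshold by $x^{2/(2k+3)}$.

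Our results assume a univariate, equally spaced dose, Gaussian residuals, and an initial fit that does not use the targeting sample. They do not cover estimated propensity weights or an initial HAL fitted to the same data. We have not decided the critical case $c=c^*$, closed the factor two in Theorem 7.2, or found a closed form for $\kappa_k$ when $k\ge1$.
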